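\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\spara}[1]{\medskip\noindent\textbf{#1.}}

\title{A Sharp Memory Threshold for Streaming Arm Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jin, Huang, Tang and Xiao showed that $\eps$-top-$k$ arms can be identified among $n$ arms with $O(\frac{n}{\eps^2}\log\frac{k}{\delta})$ pulls, one pass and a single-arm memory. This matches the offline lower bound, so extra memory does not help. We ask how far their bound can be improved when only $r$ of the top $k$ arms are required and $m$ arms can be stored.

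We determine the single-pass sample complexity up to a universal constant, simultaneously in $n,k,r,m,\eps$ and $\delta$. It has a threshold at $m=r$. For $r=k/4$, constant $\delta$, a long stream and small $\eps$, the optimal number of pulls is $\Theta(\frac{n}{\eps^2}\log k)$ for $m\le0.99r$, $\Theta(\frac{n}{\eps^2}\log\log k)$ for $m=r$, and $\Theta(\frac{n}{\eps^2})$ for $m\ge1.01r$. For very small $\delta$, consecutive regimes differ by a factor of $\Theta(\sqrt k)$. Thus the algorithm of Jin et al.\ remains optimal for a much weaker task and against algorithms with far more memory, although that task is much cheaper offline.
\end{abstract}

\section{Introduction}

Selecting good arms from noisy samples is a basic problem in sequential decision making. In its streaming version, the arms arrive one at a time and only a few can be kept for further sampling. Recruitment is the usual example. An employer can keep notes on every applicant and can make an offer to any of them, but can invite only a few back for another interview.

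\citet{jin} proved that an employer who wants the top $k$ applicants loses only a constant factor by inviting nobody back. Often, however, the employer has $r$ vacancies and is content with any $r$ of the top $k$. Offline this task is much cheaper, because one can draw up a rough shortlist and then examine only the shortlist with care. We study how much of this saving survives in a stream.

\spara{(Problem) Streaming $(r,k)$-selection}
A stream of $n$ arms arrives in an arbitrary fixed order. Arm $i$ has an unknown reward distribution on $[0,1]$ with mean $\mu_i$. An arm is \emph{good} if $\mu_i\ge\theta-\eps$, where $\theta$ is the $k$-th largest mean. The algorithm knows all parameters and must return the IDs of $r$ distinct good arms with probability at least $1-\delta$. Its memory holds at most $m\ge1$ arms. An arm can enter the memory only on arrival and can be pulled only while it is there. As in \citet{jin}, IDs and statistics are free, and the returned arms need not be in memory.

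Let $Q_m$ be the optimal worst-case expected number of pulls. The $\eps$-top-$k$ problem is the case $r=k$, the single-arm memory is the case $m=1$, and $m\ge n$ is the offline setting.

\begin{table}[t]
\centering
\begin{tabular}{llcc}
\toprule
Source & Memory & Pulls, $\delta=1/20$ & Pulls, $\delta\le r^{-r}$\\
\midrule
\citet{jin} & $1$ & $O(n\log k)$ & $O(nL)$\\
\citet{ren} & offline & $O(n)$ & $O(nL^2/k)$\\
\midrule
\textbf{This paper} & $m\le0.99r$ & $\Theta(n\log k)$ & $\Theta(nL)$\\
\textbf{This paper} & $m=r$ & $\Theta(n\log\log k)$ & $\Theta(nL/\sqrt k)$\\
\textbf{This paper} & $m\ge1.01r$ & $\Theta(n)$ & $\Theta(nL/k)$\\
\bottomrule
\end{tabular}
\caption{Pulls, in units of $\eps^{-2}$, for $r=k/4$, $n\ge k^2$ and $\eps\le k/n$. Here $L=\ln(1/\delta)$.}
\label{tab}
\end{table}

\subsection{State of the Art}

\spara{Streaming $\eps$-top-$k$ identification}
\citet{aw20} introduced the problem. \citet{fal} gave an optimal algorithm for $k=1$ that never revisits an arm, assuming random order. \citet{jin} achieved $O(\frac{n}{\eps^2}\log\frac k\delta)$ expected pulls with $m=1$ for every $k$ and every order. By the offline lower bound of \citet{kal}, the order of $Q_m$ therefore does not depend on $m$ when $r=k$.

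\spara{Offline $(r,k)$-selection}
This problem was studied by \citet{ren} and \citet{rck}. For $r\le k/4$, \citet{ren} use $O(\eps^{-2}(\frac nk(r+\log^2\frac1\delta)+r\log\frac r\delta))$ pulls and show that $\Omega(\eps^{-2}(\frac nk(r+\log\frac1\delta)+r\log\frac r\delta))$ are necessary.\footnote{\citet{rck} state a lower bound of order $\frac{n}{(k-r+1)\eps^2}\ln(\binom{k}{r-1}/4\delta)$. It cannot hold in that form for small $r\ge2$: for fixed $r$, $n/k$ and $\delta$ it grows with $k$, while the upper bound of \citet{ren} does not. We do not use it.} For $r=1$, \citet{gs} reduce $\log^2\frac1\delta$ to $\log\frac nk\log\frac1\delta$. These algorithms revisit arms. We know of no earlier lower bound for this problem that depends on the memory.

\subsection{Our Contributions}

Throughout, $1\le r\le k\le n/16$, $\eps\in(0,1/8]$ and $\delta\in(0,1/20]$. All hidden constants are universal, and $(x)_+=\max\{x,0\}$. Define
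\begin{gather*}
L=\ln\frac1\delta,\qquad t=k-r+1,\qquad K=\min\Big\{\frac nk,\frac1\eps\Big\},\qquad U=n\Big(\ln\Big(1+\frac rt\Big)+\frac Lt\Big),\\
g(s)=r\ln\frac{er}{s}+\frac{rL}{s},\qquad
\Phi_m=\min_{s\in\{1,\dots,r\}}\Big\{(r+s-m)_+\ln\frac r\delta+g(s)\Big\}.
\end{gather*}
Since $\ln(1+r/t)\ge r/(k+1)$ and $t\le k$, we have
\begin{equation}\label{eq:U}
U\ge\frac{n}{2k}(r+L).
\end{equation}

\begin{theorem}\label{thm:main}
For every $m\ge1$,
\[
Q_m=\Theta\bigg(\frac1{\eps^2}\Big(U+r\ln\frac r\delta+K\,\Phi_m\Big)\bigg).
\]
\end{theorem}

The first two terms are already needed offline. Our subject is the last term, which is the price of limited memory. For $r=k$ it is dominated by $U$, and we recover the bound of \citet{jin}.

\spara{A lower bound}
We have $\Phi_m\ge(r-m)_+\ln(r/\delta)$. Suppose that $r=\Omega(k)$ and $\eps\le k/n$. Then every algorithm with $m\le0.99r$ needs $\Omega(\frac n{\eps^2}\log\frac k\delta)$ pulls, for every $\delta$. It can save only a constant factor over finding all $k$ arms with a single-arm memory.

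\spara{A matching algorithm}
Our algorithm attains the lower bound for every $m$, which determines the whole transition at $m=r$. Table~\ref{tab} summarizes the following corollary, proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor}
Let $r\ge4$, $k=4r$, $n\ge k^2$ and $\eps\le k/n$. Then $Q_m$ has the following order.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lcc}
\toprule
& $\delta=1/20$ & $\delta\le r^{-r}$\\
\midrule
$m\le r$ & $\frac n{\eps^2}\big(\frac{r-m}{r}\ln r+\ln\ln r\big)$ & $\frac{nL}{k\eps^2}\big(r-m+\sqrt r\big)$\\
$r<m\le2r$ & $\frac n{\eps^2}\min\big\{\ln\ln r,\ \ln\frac{er}{m-r}\big\}$ & $\frac{nL}{k\eps^2}\min\big\{\sqrt r,\ \frac r{m-r}\big\}$\\
$m\ge2r$ & $\frac n{\eps^2}$ & $\frac{nL}{k\eps^2}$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

The behavior at $m=r$ comes from the freedom, present in the model of \citet{jin}, to return an arm that is no longer stored. The best strategy keeps most of a shortlist in memory and examines the remainder thoroughly on arrival.

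\section{Lower Bound for Streaming $(r,k)$-Selection}\label{sec:lb}

\subsection{High Level Overview}

The hard stream is a staircase of $\Theta(K)$ blocks, each better than the previous one. When a block ends, the algorithm cannot know whether anything better will follow. It must therefore be ready to return $r$ arms of that block, and it has two ways to prepare.
\begin{enumerate}
\item \textbf{Storing.} It can keep arms for later examination. Ensuring that fewer than $s$ stored arms are bad costs about $g(s)/\eps^2$ pulls.
\item \textbf{Certifying.} If $s-1$ stored arms turn out to be bad, more than $r+s-m-2$ returned arms come from outside the memory. Each needs about $\ln(r/\delta)/\eps^2$ pulls before it leaves.
\end{enumerate}
The best compromise costs about $\Phi_m/\eps^2$ per block. The difficulty is that the algorithm chooses adaptively what to pull, store and return. We handle this by making the arms of a block independent, so that they stay independent given any transcript.

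\subsection{The Construction}

Let $M=\min\{\lfloor n/(16k)\rfloor,\lfloor1/(8\eps)\rfloor\}$, so that $M\ge K/32$. The first $16kM$ positions form $M$ consecutive blocks of $16k$ arms. For $j\le M$, define a distribution $\mathcal D_j$ over Bernoulli instances as follows.
\begin{itemize}
\item In each block $j'\le j$, every arm is independently \emph{high}, with mean $\frac14+4j'\eps$, or \emph{low}, with mean $\frac14+(4j'-2)\eps$. Each case has probability $1/2$.
\item Every arm after block $j$ has mean $1/4$.
\end{itemize}
Under $\mathcal D_j$, if block $j$ has at least $k$ high arms, then these are the only good arms.

Write $\kl$ for the Bernoulli relative entropy. Two means in $[1/4,3/4]$ that differ by $2\eps$ have $\kl$ at most $\kappa:=22\eps^2$, since $\kl(x,y)\le(x-y)^2/(y(1-y))$.

\subsection{The Analysis}

\begin{theorem}\label{thm:lb}
Every algorithm for streaming $(r,k)$-selection with memory $m$ makes $\Omega(\eps^{-2}(U+r\ln\frac r\delta+K\Phi_m))$ pulls in expectation on some Bernoulli instance.
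\end{theorem}

Fix a correct algorithm whose expected number of pulls is at most $Q<\infty$ on every instance. The main lemma describes what it must have done by the time it loses access to most of a block.

\begin{lemma}\label{lem:block}
Let $0\le h\le2r$, and run the algorithm on $\mathcal D_j$. Consider a stopping time at which the transcript determines a set $T$ of $h$ arms of block $j$, such that no other arm of that block is pulled afterwards. Let $N$ be the number of pulls of block $j$ up to that time, and let $\Gamma=8\kappa\,\EE[N]$. Suppose that $a=0$, or that $h,a\ge1$ are integers with
\[
\Pr\big(\Bin(\lceil h/2\rceil,\lambda)\ge a\big)\ge\delta^{1/4},\qquad\text{where }\lambda=\tfrac14e^{-2\Gamma/h}.
\]
Then $(r+a-h)_+\ln(r/\delta)\le2\Gamma+6r$.
\end{lemma}

\begin{proof}
Let $v=r+a-h$. We have $v\le r$, and we may assume $v\ge1$.

\emph{Step 1: the posterior.} Let $\mathcal F$ be the transcript up to the stopping time, including the algorithm's random seed. For an arm $i$ of block $j$, let $\sigma_i=1$ if it is high and $\sigma_i=-1$ if it is low. Let $Z_i$ be the log-likelihood ratio, high against low, of its rewards in $\mathcal F$. The likelihood of $\mathcal F$ factorizes over the arms. Hence, given $\mathcal F$, the arms are independent, and arm $i$ is low with probability $\beta_i=1/(1+e^{Z_i})$. By Wald's identity, applied conditionally on the instance,
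\[
\sum_i\EE[(1-2\beta_i)Z_i]=\sum_i\EE[\sigma_iZ_i]\le\kappa\,\EE[N].
\]
Put $x_i=(\ln\frac1{4\beta_i})_+$, so that $\beta_i\ge\frac14e^{-x_i}$. The quantity $(1-2\beta_i)Z_i$ is always nonnegative, and it is at least $x_i/2$ when $\beta_i\le1/4$. Thus $\EE[\sum_ix_i]\le\Gamma/4$.

\emph{Step 2: a typical transcript.} By Markov's inequality, $\sum_ix_i>\Gamma$ has probability at most $1/4$. By Hoeffding's inequality, the block has fewer than $4k$ high arms with probability at most $e^{-2k-1}<1/8$. So the probability of this event given $\mathcal F$ exceeds $1/2$ with probability at most $1/4$. The algorithm errs with probability at most $\delta$. We can therefore fix a transcript $\mathcal F$ such that
\begin{enumerate}
\item[(i)] $\sum_ix_i\le\Gamma$;
\item[(ii)] given $\mathcal F$, the block has at least $4k$ high arms with probability at least $1/2$;
\item[(iii)] given $\mathcal F$, the error probability is at most $2\delta$.
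\end{enumerate}

\emph{Step 3: the stored arms.} If $h\ge1$, then by (i) at least $\lceil h/2\rceil$ arms of $T$ have $x_i\le2\Gamma/h$, and hence $\beta_i\ge\lambda$. So, given $\mathcal F$, the set $T$ contains at least $a$ low arms with probability at least $\delta^{1/4}$. This also holds trivially for $a=0$.

\emph{Step 4: the returned arms.} Condition further on any values $(\sigma_i)_{i\in T}$ with at least $a$ low arms, and on the rest of the run, including the output $O$. The rest of the run depends on block $j$ only through $(\sigma_i)_{i\in T}$. So the arms of the block outside $T$ are still independent, with the same probabilities $\beta_i$.

Let $G$ be the event that at least $k$ arms of the block outside $T\cup O$ are high. Since $|T\cup O|\le3k$, (ii) shows that $G$ has conditional probability at least $1/2$. On $G$, only the high arms of the block are good.

If $O$ contains a low arm of $T$ or an arm outside the block, the algorithm errs on $G$. Otherwise $O$ contains $v$ arms of the block outside $T$. By (i) and Jensen's inequality, their probabilities $\beta_i$ sum to at least $y:=\frac v4e^{-\Gamma/v}$. One of them is therefore low with probability at least $1-e^{-y}\ge\frac12\min\{1,y\}$, independently of $G$. In both cases the conditional error probability is at least $\frac14\min\{1,y\}$.

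Combining this with Step 3 and (iii) gives $\min\{1,y\}\le8\delta^{3/4}<1$. Hence $v(\ln v+\frac34L)\le\Gamma+v\ln32$, and so $v\ln(v/\delta)\le2\Gamma+5r$. Adding $v\ln(r/v)\le r$ completes the proof.
\end{proof}

Let $N_j$ be the number of pulls of block $j$ made before the first later arm arrives, or before termination if no later arm arrives.

\begin{lemma}\label{lem:phi}
For every $j\le M$, we have $\Phi_m=O(\eps^2\,\EE_{\mathcal D_j}[N_j]+r+L)$.
\end{lemma}

\begin{proof}
If $m>2r$, the choice $s=r$ gives $\Phi_m\le r+L$. Assume $m\le2r$. Apply Lemma~\ref{lem:block} at the time that defines $N_j$. Take for $T$ the arms of block $j$ in memory, padded to size $h=m$ with other arms of the block. Take for $a$ the largest integer with $\Pr(\Bin(\lceil m/2\rceil,\lambda)\ge a)\ge\delta^{1/4}$. We show that $\Phi_m=O(\Gamma+r+L)$.

\emph{Case 1: $m\le r/2$.} The lemma gives $\frac r2\ln\frac r\delta\le2\Gamma+6r$, and the choice $s=1$ gives $\Phi_m\le3r\ln\frac r\delta$.

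\emph{Case 2: $m>r/2$.} Choose $s=\min\{a+1,r\}$. The lemma gives
\[
(r+s-m)_+\ln\frac r\delta\le2\Gamma+6r+\ln\frac r\delta\le2\Gamma+7r+L.
\]
If $s\ge r/4$, then $g(s)=O(r+L)$ and we are done. Otherwise $s=a+1<\lceil m/2\rceil$, and the maximality of $a$ gives
\[
\Pr\big(\Bin(\lceil m/2\rceil,\lambda)\ge s\big)<\delta^{1/4}<\tfrac12.
\]
The left side is at least $\lambda^s$, so $L/s<4\ln(1/\lambda)$. Also, a binomial variable is at least the integer part of its mean with probability at least $1/2$ \citep{kb}. Hence $s>\lceil m/2\rceil\lambda\ge r\lambda/4$. Since $\ln(1/\lambda)\le\ln4+4\Gamma/r$, we obtain
\[
g(s)\le r\ln(4e)+5r\ln(1/\lambda)=O(\Gamma+r).\qedhere
\]
\end{proof}

We also need a bound that does not involve memory. It follows from standard changes of measure, in the spirit of \citet{kal} and \citet{ren}, and is proved in Appendix~\ref{app:off}.

\begin{lemma}\label{lem:off}
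Regardless of $m$, we have $U=O(\eps^2Q)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
The distributions $\mathcal D_j$ and $\mathcal D_M$ agree on the first $j$ blocks, so $N_j$ has the same law under both. Hence $\sum_j\EE_{\mathcal D_j}[N_j]=\EE_{\mathcal D_M}[\sum_jN_j]\le Q$. Summing Lemma~\ref{lem:phi} over $j$, and using \eqref{eq:U} and Lemma~\ref{lem:off}, gives
\[
M\Phi_m=O\big(\eps^2Q+M(r+L)\big)=O(\eps^2Q+U)=O(\eps^2Q).
\]
Finally, apply Lemma~\ref{lem:block} to $\mathcal D_1$ at termination, with $h=a=0$. This gives $r\ln\frac r\delta=O(\eps^2Q+r)=O(\eps^2Q)$.
\end{proof}

\section{A Matching Algorithm for Every Memory Size}\label{sec:ub}

\subsection{High Level Overview}

The algorithm maintains a \emph{shortlist} of $q=r+s-1$ arms, of which fewer than $s$ are bad at the end. It then returns the best $r$ according to one accurate \emph{final batch} of pulls per shortlisted arm. There are three ingredients.

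\spara{Tests on a grid}
Means are rounded to levels on a fixed grid, and an arm enters the shortlist by passing a test at some level. As in \citet{jin}, tests grow logarithmically longer with a counter, and randomization controls the cost of borderline arms. We keep one counter per level and never reset it. The union bound over false passes is then a fixed convergent series.

\spara{Watched slots}
On an increasing stream, the shortlist could change at every arrival, whereas we can afford only $O(nq/k)$ changes. We keep a table of the largest rough estimates and \emph{watch} $q$ random slots of it. An arm is tested only if it enters a watched slot, or if the shortlist has fallen behind the whole table.

\spara{Prepaid slots}
Only $m-1$ shortlisted arms can stay in memory. The other shortlist slots, again chosen at random, are \emph{prepaid}: an arm entering one receives its final batch at once and is released. The shortlist evolves independently of this choice, so no stream can steer arrivals into the prepaid slots.

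\subsection{The Algorithm}

Fix an integer $s$ with $1\le s\le\min\{r,\lceil t/2\rceil\}$, and set
\begin{gather*}
\eta=\eps/8,\qquad q=r+s-1,\qquad v=(r+s-m)_+,\qquad z=U/n,\\
p=\min\{1,32z\},\qquad u=\max\{1,32z\},\qquad w=32\,g(s)/r,\qquad D=\max\{q,\lceil pk/4\rceil\}.
\end{gather*}
Then $q<2r$, $v\le q\le D\le k$ and $npu=32U$. Also $w\ge u\ge1$, because $s\le\min\{r,t\}$. A final batch consists of $\lceil\eta^{-2}\ln(6q/\delta)\rceil$ fresh pulls.

Algorithm~\ref{alg:test} is the test and Algorithm~\ref{alg:main} is the main procedure. At most $q-v\le m-1$ arms are held besides the arriving one.

\begin{algorithm}[t]
\caption{Test$(i,\ell)$}\label{alg:test}
let this be the $j$-th test at level $\ell$, and set $\tau\gets\lceil(w+\ln\lceil j/q\rceil)/\eta^2\rceil$ and $R\gets0$\;
\Repeat(\tcp*[f]{screening}){a fresh coin with head probability $1/\tau$ shows heads}{
pull arm $i$, observe $X$, and set $R\gets R+X-\ell\eta$\;
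\lIf{$R\le-u/\eta$}{\Return fail}
}
pull arm $i$ another $\tau$ times\tcp*{confirmation}
\Return pass if these $\tau$ rewards average at least $(\ell-2)\eta$, and fail otherwise\;
\end{algorithm}

\begin{algorithm}[t]
\caption{Streaming $(r,k)$-selection}\label{alg:main}
create a table of $D$ slots with entries $-1$, and a shortlist of $q$ empty slots with labels $-1$\;
choose $q$ watched table slots and $v$ prepaid shortlist slots, uniformly and independently\;
\ForEach{arriving arm $i$}{
\emph{sample} arm $i$ with probability $p$, and otherwise go to the next arm\;
pull it $\lceil u/\eta^2\rceil$ times, let $\bar X_i$ be the average, and set $b_i\gets\lfloor\bar X_i/\eta\rfloor$\;
$x\gets$ the smallest table entry, \ $y\gets$ the smallest shortlist label\;
\lIf{$b_i>x$}{write $b_i$ into the first table slot with entry $x$}
call arm $i$ \emph{watched} if $b_i$ was written into a watched slot\;
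\If{arm $i$ is watched or $y<x$}{
run Test$(i,\ell)$ for $\ell=b_i,b_i-1,\dots,y+1$, stopping at the first pass\;
\If{arm $i$ passed at level $\ell$}{
put it, with label $\ell$, in the first shortlist slot with label $y$, evicting any occupant\;
if this slot is prepaid, draw the final batch and release the arm; otherwise store it\;
}
}
}
draw the final batches of the stored arms\;
\Return the $r$ shortlisted arms with the largest final averages (any $r$ arms if a slot is empty)\;
\end{algorithm}

\subsection{The Analysis}

\begin{theorem}\label{thm:ub}
Algorithm~\ref{alg:main} solves streaming $(r,k)$-selection with memory $m$. Its expected number of pulls is
\[
O\bigg(\frac1{\eps^2}\Big(U+r\ln\frac r\delta+K\Big(v\ln\frac r\delta+g(s)\Big)\Big)\bigg).
\]
\end{theorem}

We prove correctness here and bound the number of pulls in Appendix~\ref{app:cost}.

\begin{proposition}[Hoeffding's maximal inequality]\label{prop}
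Let $X_1,X_2,\dots$ be i.i.d.\ in $[0,1]$ with mean $\mu$, and let $\gamma,a,N>0$. Then
\[
\Pr\Big(\exists j:\sum_{i\le j}(\mu-\gamma-X_i)\ge a\Big)\le e^{-8\gamma a},\qquad
\Pr\Big(\exists j\ge N:\frac1j\sum_{i\le j}X_i\le\mu-\gamma\Big)\le e^{-2\gamma^2N}.
\]
The same bounds hold for upward deviations.
\end{proposition}

The first bound is Ville's inequality for the supermartingale $\exp(8\gamma\sum_{i\le j}(\mu-\gamma-X_i))$. The second follows from the first with parameters $\gamma/2$ and $\gamma N/2$.

Let $\ell^*=\max\{0,\lfloor\theta/\eta\rfloor-2\}$. Call arm $i$ \emph{poor} if $\mu_i<(\ell^*-3)\eta$. Every other arm has mean at least $\theta-6\eta$. We first show that the shortlist reaches level $\ell^*$, and then that few poor arms reach it.

\begin{lemma}\label{lem:full}
With probability at least $1-\delta/3$, all $q$ final labels are at least $\ell^*$.
\end{lemma}

\begin{proof}
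Each arm is tested at most once per level. We may thus generate in advance, for every arm, its sampling coin, its value $b_i$, and independent screening and confirmation sequences for every level. Call arm $i$ \emph{reliable} if
\begin{itemize}
\item $b_i\ge\ell^*$;
\item its screening sums at level $\ell^*$ all exceed $-u/\eta$;
\item every prefix of length at least $w/\eta^2$ of its confirmation sequence at level $\ell^*$ has average at least $(\ell^*-2)\eta$.
\end{itemize}
These events are independent across arms. A reliable arm passes at level $\ell^*$ whenever it is tested there.

Suppose that some final label is below $\ell^*$, so that $y<\ell^*$ throughout the run. Consider a sampled reliable arm. If it is tested, it passes at a level of at least $\ell^*$ and raises a label from below $\ell^*$ to at least $\ell^*$. This happens at most $q-1$ times. If it is not tested, then it is unwatched and $x\le y<\ell^*\le b_i$. It therefore raises an unwatched table entry from below $\ell^*$ to at least $\ell^*$. This happens at most $D-q$ times. So fewer than $D$ arms are both sampled and reliable. It remains to show that this is unlikely.

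Fix $k$ arms with mean at least $\theta$. If $\ell^*=0$, they are all reliable. Otherwise their means are at least $(\ell^*+2)\eta$. By Proposition~\ref{prop}, each is then unreliable with probability at most $e^{-8u}+e^{-16u}+e^{-32w}\le e^{-3u}$.

\emph{Case 1: $p<1$.} By \eqref{eq:U}, $pk=32zk\ge16(r+L)$, so $D=\lceil pk/4\rceil$. The number of sampled reliable arms dominates $\Bin(k,3p/4)$. By a Chernoff bound, it is below $pk/4$ with probability at most $e^{-3pk/32}\le\delta^{3/2}\le\delta/3$.

\emph{Case 2: $p=1$.} Now $u=32z$. At least $f=k-D+1$ of the $k$ arms would have to be unreliable. Since $k-q+1=t-s+1\ge t/2$ and $k-\lceil k/4\rceil+1\ge t/2$, we have $f\ge t/2$. Hence $ek/f\le2e(1+r/t)\le e^{2+z}$, and the probability is at most
\[
\binom kfe^{-3uf}\le e^{-f(3u-2-z)}\le e^{-31zf}\le e^{-15L}\le\delta/3.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:poor}
With probability at least $1-\delta/3$, fewer than $s$ poor arms pass a test at a level $\ell\ge\ell^*$.
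\end{lemma}

\begin{proof}
Consider the $j$-th test at level $\ell^*+d-1$, where $d\ge1$. To pass it, a poor arm needs a confirmation average that exceeds its mean by more than $d\eta$. Given the past, this has probability at most
\[
e^{-2d^2\eta^2\tau}\le c_{d,j}:=e^{-2dw}\lceil j/q\rceil^{-2}.
\]
These numbers are deterministic, and $\sum_{d,j}c_{d,j}\le2qe^{-2w}\le4re^{-2w}$.

Fix a set of $s$ pairs $(d,j)$. As the corresponding tests are run, multiply together the factors $\mathbf 1\{\text{a poor arm passes}\}/c_{d,j}$. The product is a nonnegative supermartingale starting at $1$. So poor arms pass all $s$ tests with probability at most $\prod c_{d,j}$. A union bound over the sets gives
\[
\frac{(4re^{-2w})^s}{s!}\le\Big(\frac{er}{s}e^{-w}\cdot4e^{-w}\Big)^s\le e^{-32L}\le\delta/3,
\]
where we used $w\ge\ln(er/s)$ and $w\ge32+32L/s$.
\end{proof}

\begin{proof}[Proof of correctness of Algorithm~\ref{alg:main}]
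On the events of Lemmas~\ref{lem:full} and~\ref{lem:poor}, the shortlist contains at least $q-(s-1)=r$ arms with mean at least $\theta-6\eta$. The final batches play no role in forming the shortlist. So by Hoeffding's inequality, all $q$ final averages are within $\eta$ of the true means with probability at least $1-\delta/3$. In that case every returned arm has final average at least $\theta-7\eta$, and hence mean at least $\theta-8\eta=\theta-\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Theorem~\ref{thm:lb}. For the upper bound, let $s^*$ attain $\Phi_m$, and apply Theorem~\ref{thm:ub} with $s=\min\{s^*,\lceil t/2\rceil\}$. If $s=s^*$ we are done. Otherwise $v\le(r+s^*-m)_+$, $s=\lceil t/2\rceil$ and $t<2r$. Then
\begin{equation}\label{eq:gs}
Kg(s)\le n\Big(\ln\frac{2er}t+\frac{2L}t\Big)=O(U).\qedhere
\end{equation}
\end{proof}

\noindent\textbf{Remark.} A second pass removes the term $K\Phi_m$, even for $m=1$. Take $s=\min\{r,\lceil t/2\rceil\}$, record only IDs in the first pass, and draw the final batches in the second. The term $Kv\ln(r/\delta)$ disappears, and $Kg(s)=O(U)$ by \eqref{eq:U} or \eqref{eq:gs}.

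\section{Additional Related Work}

\spara{Lower bounds for streaming exploration}
\citet{aw22} proved single-pass lower bounds for instance-sensitive sample complexity. Like ours, they use the fact that an algorithm must treat early arms without knowing whether better ones follow. \citet{aw24} and \citet{kw} give multi-pass lower bounds for exact best arm identification. Theorem~\ref{thm:lb} instead concerns the worst-case PAC complexity, with all parameters known.

\spara{Memory and regret}
\citet{akp} and \citet{hyz} establish memory trade-offs for regret minimization. A tool in that line of work is best arm retention \citep{chz}, where the best arm must survive among the stored ones. In Lemma~\ref{lem:block} many good arms are needed, and discarded arms remain eligible for the output.

\spara{Quantile exploration}
Random subsampling of arms is standard for finding a good quantile \citep{aziz,ren}. The idea of examining many arms lightly and few arms thoroughly is central to \citet{gs}, and \citet{gm} use early rejection to examine coins one at a time.

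\section{Conclusion}

We determined the single-pass sample complexity of finding $r$ of the top $k$ arms for every memory size. When $r$ is a constant fraction of $k$ and $\eps\le k/n$, the single-arm-memory algorithm of \citet{jin} cannot be improved until the memory is nearly as large as the output. A slightly larger memory already attains the offline rate. Our lower bound also applies under a deterministic budget of pulls. Our upper bound holds in expectation, and we leave the corresponding fixed-budget trade-off open.

\begin{thebibliography}{99}
\bibitem[Agarwal et al.(2022)]{akp} Agarwal, A., Khanna, S., and Patil, P. A sharp memory-regret trade-off for multi-pass streaming bandits. In \emph{Proc. COLT}, 2022.
\bibitem[Assadi \& Wang(2020)]{aw20} Assadi, S. and Wang, C. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. In \emph{Proc. STOC}, 2020.
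\bibitem[Assadi \& Wang(2022)]{aw22} Assadi, S. and Wang, C. Single-pass streaming lower bounds for multi-armed bandits exploration with instance-sensitive sample complexity. In \emph{Proc. NeurIPS}, 2022.
\bibitem[Assadi \& Wang(2024)]{aw24} Assadi, S. and Wang, C. The best arm evades: near-optimal multi-pass streaming lower bounds for pure exploration in multi-armed bandits. In \emph{Proc. COLT}, 2024.
\bibitem[Aziz et al.(2018)]{aziz} Aziz, M., Anderton, J., Kaufmann, E., and Aslam, J. Pure exploration in infinitely-armed bandit models with fixed-confidence. In \emph{Proc. ALT}, 2018.
\bibitem[Chen et al.(2025)]{chz} Chen, H., He, Y., and Zhang, C. On the problem of best arm retention. arXiv:2504.11866, 2025.
\bibitem[Falahatgar et al.(2020)]{fal} Falahatgar, M., Orlitsky, A., and Pichapati, V. Optimal sequential maximization: one interview is enough! In \emph{Proc. ICML}, 2020.
\bibitem[Gong \& Sellke(2023)]{gs} Gong, X.-Y. and Sellke, M. Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995, 2023.
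\bibitem[Grossman \& Moshkovitz(2016)]{gm} Grossman, O. and Moshkovitz, D. Amplification and derandomization without slowdown. In \emph{Proc. FOCS}, 2016.
\bibitem[He et al.(2024)]{hyz} He, Y., Ye, Z., and Zhang, C. Understanding memory-regret trade-off for streaming stochastic multi-armed bandits. arXiv:2405.19752, 2024.
\bibitem[Jin et al.(2021)]{jin} Jin, T., Huang, K., Tang, J., and Xiao, X. Optimal streaming algorithms for multi-armed bandits. In \emph{Proc. ICML}, 2021. Corrected version: arXiv:2410.17835, 2024.
\bibitem[Kaas \& Buhrman(1980)]{kb} Kaas, R. and Buhrman, J. M. Mean, median and mode in binomial distributions. \emph{Statistica Neerlandica}, 34(1):13--18, 1980.
\bibitem[Kalyanakrishnan et al.(2012)]{kal} Kalyanakrishnan, S., Tewari, A., Auer, P., and Stone, P. PAC subset selection in stochastic multi-armed bandits. In \emph{Proc. ICML}, 2012.
\bibitem[Karpov \& Wang(2025)]{kw} Karpov, N. and Wang, C. Nearly tight bounds for exploration in streaming multi-armed bandits with known optimality gap. arXiv:2502.01067, 2025.
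\bibitem[Kaufmann et al.(2016)]{kcg} Kaufmann, E., Capp\'e, O., and Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}, 17(1):1--42, 2016.
\bibitem[Ren et al.(2019)]{ren} Ren, W., Liu, J., and Shroff, N. B. Exploring $k$ out of top $\rho$ fraction of arms in stochastic bandits. In \emph{Proc. AISTATS}, 2019.
\bibitem[Roy Chaudhuri \& Kalyanakrishnan(2019)]{rck} Roy Chaudhuri, A. and Kalyanakrishnan, S. PAC identification of many good arms in stochastic multi-armed bandits. In \emph{Proc. ICML}, 2019.
\end{thebibliography}

\appendix

\section{Proof of Sample Complexity of Algorithm~\ref{alg:main}}\label{app:cost}

We bound in turn the cost of one test, the number of tests, and the number of insertions into the shortlist.

\begin{lemma}\label{lem:test}
Given the past, a test with parameter $\tau$ makes at most $4u/\eta^2+4\tau\Pr(\mathrm{pass})$ pulls in expectation.
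\end{lemma}

\begin{proof}
Let the test be on arm $i$ at level $\ell$, and note that $0\le\ell\eta\le1$. Let $S$ be the number of screening pulls, and let $\alpha$ be the probability of reaching confirmation. The expected cost is $\EE[S]+\tau\alpha$. The coin is tossed $S$ or $S-1$ times, and the expected number of heads is $\alpha$. Wald's identity therefore gives
\[
\tau\alpha\le\EE[S]\le1+\tau\alpha.
\]

\emph{Case 1: $\mu_i\ge(\ell-1)\eta$.} A confirmation succeeds with probability at least $1-e^{-2}>1/2$, so $\alpha\le2\Pr(\mathrm{pass})$. The cost is at most $1+4\tau\Pr(\mathrm{pass})$.

\emph{Case 2: $\mu_i<(\ell-1)\eta$.} The sum $R$ has drift at most $-\eta$, and its final value is at least $-u/\eta-1$. Wald's identity gives $\EE[S]\le u/\eta^2+1/\eta\le2u/\eta^2$. The cost is at most $2\EE[S]\le4u/\eta^2$.
\end{proof}

Let $J$ be the total number of tests, $J'$ the number of tests on watched arms, and $I$ the number of insertions.

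\begin{lemma}\label{lem:count}
$\EE[J]\le5np$ and $\EE[J']\le20nq/k$.
\end{lemma}

\begin{proof}
Let $\mathcal R$ consist of all sampling coins and all averages $\bar X_i$. Condition on $\mathcal R$, on the watched slots, and on the tests of the arms before arm $i$. By Proposition~\ref{prop}, a test of arm $i$ at a level $\ell\le\mu_i/\eta-1$ passes with probability at least $1-e^{-8u}-e^{-18w}>1/2$, whatever happened at higher levels. At most $|\bar X_i-\mu_i|/\eta+2$ levels satisfy $\mu_i/\eta-1<\ell\le b_i$. So the conditional expected number of tests on arm $i$ is at most
\[
\xi_i=4+|\bar X_i-\mu_i|/\eta.
\]
The standard deviation of $\bar X_i$ is at most $\eta/2$, so $\EE[\xi_i]\le5$. Each arm is sampled with probability $p$, independently of $\bar X_i$. This proves the first bound.

The evolution of the table is a function of $\mathcal R$, which is independent of the watched slots. Given $\mathcal R$, a sampled arm is thus watched with probability at most $q/D$. Since $D\ge pk/4$, we get $\EE[J']\le5npq/D\le20nq/k$.
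\end{proof}

\begin{lemma}\label{lem:ins}
On every run, $I\le J'$ and $I\le q(1/\eta+1)$. Consequently $\EE[I]=O(qK)$.
\end{lemma}

\begin{proof}
Each insertion raises the label of one slot, and labels are integers between $-1$ and $1/\eta$. This gives the second bound.

For the first, let $W_\ell$ be the number of watched table slots with entry at least $\ell$. Let $Y_\ell$ be the number of shortlist slots with label at least $\ell$. Both are nondecreasing in time and at most $q$. The potential
\[
\Psi=\sum_{\ell\ge0}(W_\ell-Y_\ell)_+
\]
starts at $0$ and is never negative.

An unwatched arm changes no $W_\ell$, so it cannot increase $\Psi$. If it is inserted, then $y<x$, and so $W_{y+1}=q>Y_{y+1}$. The insertion increases $Y_{y+1}$, and $\Psi$ drops by at least $1$.

A watched arm $i$ increases $W_\ell$ by at most $1$, and only for $\ell\le b_i$. For $\ell\le y$ this has no effect on $\Psi$, since $Y_\ell=q$. If the arm passes at level $\ell'$, then $Y_\ell$ also increases by $1$ for all $y<\ell\le\ell'$. So the $\ell$-th term of $\Psi$ can grow only if the arm failed a test at level $\ell$, and then by at most $1$.

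Hence the number of inserted unwatched arms is at most the number of failed tests on watched arms. The number of inserted watched arms equals the number of passed tests on watched arms. Together these give $I\le J'$. The last claim follows from Lemma~\ref{lem:count}.
\end{proof}

\begin{proof}[Proof of the bound in Theorem~\ref{thm:ub}]
\emph{Rough estimates.} These cost $np\lceil u/\eta^2\rceil=O(U/\eps^2)$ pulls in expectation.

\emph{Tests.} By Lemma~\ref{lem:test}, their expected cost is at most
\[
\frac{4u}{\eta^2}\EE[J]+4\,\EE\Big[\sum_{\text{passed tests}}\tau\Big].
\]
Let $J_\ell$ be the number of tests at level $\ell$. At most $q$ of them pass, because each pass raises a label from below $\ell$ to $\ell$. Using $\ln\lceil a\rceil\le a$ for $a>0$, we obtain
\[
\eta^2\sum_{\text{passed tests}}\tau\le2wI+\sum_{\ell:\,J_\ell\ge1}q\ln\lceil J_\ell/q\rceil\le2wI+J.
\]
By Lemmas~\ref{lem:count} and~\ref{lem:ins}, the tests cost $O(\eps^{-2}(npu+wqK))=O(\eps^{-2}(U+Kg(s)))$.

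\emph{Final batches.} The sequence of slots that receive insertions is independent of the prepaid slots. So the expected number of final batches is at most $q+\frac vq\EE[I]=O(r+vK)$. Each batch costs $O(\eps^{-2}\ln(r/\delta))$ pulls.

Adding the three contributions proves the theorem.
\end{proof}

\section{Proof of Lemma~\ref{lem:off}}\label{app:off}

For $H\subseteq\{1,\dots,n\}$, let $\nu_H$ be the Bernoulli instance with mean $\frac12+2\eps$ on $H$ and mean $\frac12$ elsewhere. If $|H|\ge k$, its good arms are exactly $H$.

Given $0\le a<b\le k+1$, choose uniformly random disjoint sets $A$ and $B$ of sizes $a$ and $b-a$. Let $P_0$ and $P_1$ be the joint laws of $A$, $B$ and the run, on $\nu_A$ and on $\nu_{A\cup B}$ respectively. Write $O$ for the output.

For two bandit instances, the relative entropy between the runs equals the sum, over the arms, of the expected number of pulls under the first instance times the relative entropy between the two reward laws \citep[see][Lemma~1 and its proof]{kcg}. Under $P_0$, the set $B$ is independent of the run given $A$, so its arms receive at most $Q(b-a)/(n-a)$ pulls in expectation. By data processing, every event $E$ satisfies
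\begin{equation}\label{eq:com}
\kl\big(P_0(E),P_1(E)\big)\le\frac{2\kappa(b-a)Q}{n}.
\end{equation}
We apply this three times, using $\kl(x,y)\ge x\ln(1/y)-\ln2$ and $\kl(x,y)\ge(\sqrt x-\sqrt y)^2$.

\emph{Case 1: $a=r-1$, $b=k$ and $E=\{O\not\subseteq A\cup B\}$.} Here $b-a=t$ and $P_1(E)\le\delta$. The set $O\setminus A$ is nonempty, and under $P_0$ its first element lies in $B$ with probability $t/(n-r+1)\le1/2$. So $P_0(E)\ge1/2$, and the left side of \eqref{eq:com} is at least $L/2-\ln2\ge L/4$. Hence $nL/t=O(\eps^2Q)$.

\emph{Case 2: $a=k-1$, $b=k$ and $E=\{B\subseteq O\}$.} We have $P_0(E)\le r/(n-k+1)\le r/(15k)$. Under $P_1$, given $A\cup B$, the element of $B$ is uniform in $A\cup B$ and independent of the run. So $P_1(E)\ge0.95\,r/k$. The left side of \eqref{eq:com} is at least $r/(2k)$, and hence $nr/k=O(\eps^2Q)$.

\emph{Case 3: $a=k$, $b=k+1$ and $E=\{O\subseteq A\}$.} We have $P_0(E)\ge0.95$. The same symmetry gives $P_1(E)\le(k+1-r)/(k+1)=1/(1+r/t)$. If $r\ge3t$, the left side of \eqref{eq:com} is at least
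\[
0.95\ln(1+r/t)-\ln2\ge0.45\ln(1+r/t),
\]
so $n\ln(1+r/t)=O(\eps^2Q)$. If $r<3t$, then $k<4t$ and $\ln(1+r/t)\le4r/k$, so the same conclusion follows from Case 2.

Adding the bounds from Cases 1 and 3 gives $U=O(\eps^2Q)$.\qed

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

Here $K=n/k\ge r$, $U=\Theta(K(r+L))$ and $r\ln(r/\delta)\le K(r+L)$. Since $\Phi_m\ge r+L$, Theorem~\ref{thm:main} gives $Q_m=\Theta(\frac{n}{k\eps^2}\Phi_m)$. For $m\ge2r$ we have $\Phi_m=r+L$, which gives the last row. Put $d=m-r$, and assume $d\le r$.

\emph{Case 1: $\delta=1/20$.} Up to constant factors, $\Phi_m/r$ is the minimum over $s$ of
\[
\frac{(s-d)_+\ln r}{r}+\ln\frac{er}s.
\]
For $d=0$, this minimum is $\Theta(\ln\ln r)$. The upper bound follows from $s=\lceil r/\ln r\rceil$. For the lower bound, the second term is $\Omega(\ln\ln r)$ if $s\le r/\sqrt{\ln r}$, and the first term is at least $\sqrt{\ln r}$ otherwise.

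For $d<0$, the minimum increases by exactly $|d|(\ln r)/r$. For $d>0$, the choices $s=d$ and $s=\lceil r/\ln r\rceil$ give the claimed upper bound. Conversely, if $s\le2d$, the second term is $\Omega(\ln(er/d))$. If $s>2d$, then $s-d\ge s/2$, and the expression is at least half of its value for $d=0$.

\emph{Case 2: $\delta\le r^{-r}$.} Now $r\ln(er/s)=O(L)$ and $\ln(r/\delta)=\Theta(L)$. So $\Phi_m/L$ is, up to constant factors, the minimum of $(s-d)_+ + r/s$. For $d\le0$ this is $\Theta(|d|+\sqrt r)$. For $d>0$, the choices $s=d$ and $s=\lceil\sqrt r\rceil$, together with the same split at $s=2d$, give $\Theta(\min\{\sqrt r,r/d\})$.\qed

\end{document}
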